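\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Monitoring Patient Zero: Early Detection on Unknown Undirected Networks with Independent Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Social network sensors are people who are monitored so that an outbreak is noticed early. The standard methods for optimizing them need the contact network, which is seldom available. We analyze a rule that needs no information about the network: whenever an outbreak is detected late or missed, recruit its index cases as sensors for future outbreaks. We assume independent, identically distributed outbreaks on an arbitrary undirected network. Latent periods and transmission delays are independent and have arbitrary laws, which includes the SEIR model with a fixed infectious period.

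Suppose that some $k$ sensors detect an outbreak by time $t$ with probability $1-\delta$. For fixed $\epsilon>0$ and small $\eta$, after an expected $O(k\log\frac1\eta\log\log\frac1\eta)$ recruitments, the recruited sensors detect by time $2t$ with probability at least $1-(1+\epsilon)(\delta+\eta)$. The bound does not depend on the size of the network, and its dependence on $\eta$ is exponentially better than that of random recruitment. A variant with polylogarithmically more recruits meets all deadlines at once. The factor of two is optimal among procedures whose numbers of observed outbreaks, interviews and sensors do not grow with the network. The proof rests on a new correlation inequality for first-passage percolation.
\end{abstract}

\section{Introduction}
\label{sec:intro}

How much warning of an epidemic is lost by not knowing who is in contact with whom? This question has accompanied social network sensors from the start. Christakis and Fowler~\cite{CF} proposed monitoring the friends of random people because doing so requires no map of the network. Shao et al.~\cite{Shao} found that this gives no lead time on a synthetic contact network of Miami. They obtained good lead times from heuristics that use the whole network, and recovered part of the gain with demographic surrogates. Neither friend nomination nor these surrogates come with a guarantee relative to the best sensor set.

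We study a different surrogate, namely the people who started the outbreaks that the current sensors caught late. There is an obvious objection to it. The best sensors may be hubs or bridges that never start an outbreak themselves. Moreover, a reliable sensor set fails only under rare patterns of transmission, and it is unclear why a few index cases should cover the same rare patterns. For dependent delays they need not. We prove that for independent delays on an undirected network they do, once the deadline is doubled.

Under these assumptions, and for independent and identically distributed outbreaks, our contributions are as follows.
\begin{enumerate}
\item Recruiting the index cases of late outbreaks matches the failure probability of the best $k$ sensors, up to a factor $1+\epsilon$ and an additive term $\eta$, at twice their deadline (Theorem~\ref{thm:late}). For fixed $k$ and $\epsilon$ and small enough $\eta$, it takes $O(k\log\frac1\eta)$ recruitments in expectation. This is tight for the rule.
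\item Recruiting the index cases of record delays gives the same guarantee for all deadlines simultaneously, with polylogarithmically more recruits (Theorem~\ref{thm:record}).
\item We prove an isolation inequality for first-passage percolation with arbitrary independent delays (Theorem~\ref{thm:iso}). It follows from an adaptive form of the Ahlswede--Daykin inequality (Lemma~\ref{lem:shuffle}).
\item No procedure improves the factor of two on all networks using boundedly many sensors, contact lists and complete records of onset times (Theorem~\ref{thm:two}).
\end{enumerate}
The results concern the first alarm. They do not address the peak of the sensor epicurve, which is the main objective in~\cite{Shao}. They also assume that index cases can be identified after an outbreak.

Section~\ref{sec:background} describes the model, and Section~\ref{sec:formulation} states the problem. Section~\ref{sec:approach} gives the rules and proves their guarantees. Section~\ref{sec:limits} examines what can be improved. Sections~\ref{sec:related} and~\ref{sec:conclusion} discuss earlier work and open questions.

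\section{Background}
\label{sec:background}

\subsection{The Epidemic Model}
\label{sec:model}

The contact network is a finite undirected graph $G=(V,E)$. We call its vertices and edges \emph{items}. Every item $e$ has a random delay $X_e\in[0,\infty]$. The delays are \emph{independent}. Their laws are arbitrary and may differ from item to item.

An outbreak starts from a nonempty set $A\subseteq V$ of \emph{index cases}, infected at time $0$. The set $A$ is drawn from an arbitrary distribution $\mu$, independently of the delays. The \emph{onset} of a person $v$ occurs $X_v$ after infection. An edge $e$ transmits $X_e$ after the first onset at one of its ends.

For a vector $x$ of delays, let $d_x(A,B)$ be the least total delay of the items on a path from $A$ to $B$, with both ends included. It is $\infty$ if there is no path. Write $d=d_X$, so that the onset of $v$ occurs at time $d(A,v)$. A \emph{walk} is a sequence of items in which any two consecutive items are a vertex and an incident edge. A walk between two vertices contains a path between them, so $d_x$ is also the minimum over walks. In particular,
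\[
d_x(A,B)\le d_x(A,v)+d_x(B,v)\qquad\text{for every }v\in V.
\]

The model includes the SI and SEI processes and undirected independent cascades. It also includes the SEIR process with symmetric contacts and a common fixed infectious period. In that case $X_e$ is the waiting time for an infectious contact along $e$, replaced by $\infty$ if it exceeds the infectious period. One variable per edge suffices because only the end with the earlier onset can infect the other.

\subsection{Sensors for Outbreak Detection}

A sensor set $S$ raises an alarm at the first onset among its members. Its detection delay is $\Delta(S)=d(A,S)$. If the population epicurve peaks at time $t_{pk}$, the alarm leads the peak by $t_{pk}-\Delta(S)$. For a finite deadline $t\ge0$, define
\[
M_t(S)=\PP(\Delta(S)>t),\qquad \OPT_k(t)=\min_{|O|\le k}M_t(O).
\]
An outbreak that dies out without reaching $S$ counts as a failure.

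There are two natural benchmarks. The function $1-M_t$ is monotone and submodular. So if it can be evaluated, the greedy algorithm reaches $M_t(S)\le\OPT_k(t)+\eta$ with $\lceil k\ln\frac1\eta\rceil$ sensors~\cite{NWF,Leskovec}.

Without the network, one can recruit $m$ independent samples from $\mu$. For any delays, at most $k$ of $m+1$ samples lie within $t$ of the optimal set and farther than $2t$ from all other samples. By symmetry,
\[
\EE M_{2t}(S)\le\OPT_k(t)+\frac{k}{m+1}.
\]
This standard argument uses $k/\eta$ samples, and order $1/\eta$ can be necessary. For example, let the network consist of two cliques, one of which holds a fraction $3\eta$ of the population. Both random sampling and friend nomination need order $1/\eta$ samples to reach the small clique.

\section{Problem Formulation}
\label{sec:formulation}

We want the logarithmic number of sensors of the first benchmark without its knowledge of the network.
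\begin{quote}
\textbf{$(\epsilon,\eta,k)$-Early Detection on an Unknown Network}\\
\textbf{\emph{Given:}} A sequence of independent outbreaks from the model of Section~\ref{sec:model}. The graph, the delay laws and $\mu$ are fixed and unknown. After each outbreak we learn its index cases and the detection delay of the current sensors.\\
\textbf{\emph{Find:}} A small set $S$ such that
\begin{equation}
M_{2t}(S)\le(1+\epsilon)\bigl(\OPT_k(t)+\eta\bigr),
\label{eq:goal}
\end{equation}
either for one given $t$ or for all $t\ge0$.
\end{quote}
Throughout, $k\ge1$ is an integer, $0<\epsilon\le1$ and $0<\eta\le1/e$. We put
\[
L=\ln\frac1\eta,\qquad \rho=\frac\epsilon5,\qquad
\Lambda=\min\Bigl\{L,\;2\ln\frac k\rho\Bigr\},\qquad
K=k\Bigl(L+\Lambda\ln\Lambda+\frac\Lambda\epsilon\Bigr).
\]
Note that $1\le\Lambda\le L$. Hence $K\le kL(1+\ln L+1/\epsilon)$ always, and $K\le2kL$ when $\eta$ is small enough in terms of $k$ and $\epsilon$. From here on, the constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

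\section{Proposed Approach}
\label{sec:approach}

Both of our rules start from $S=\emptyset$. A \emph{recruitment} adds the index cases of one outbreak to $S$. It adds at most one sensor when outbreaks have a single index case. The first rule uses only the deadline.
\begin{quote}
\textbf{Late-outbreak rule.} After every outbreak that was not detected by time $2t$, recruit its index cases.
\end{quote}

\begin{theorem}
\label{thm:late}
On every undirected network with independent delays, and for every $\mu$, the late-outbreak rule reaches~\eqref{eq:goal} after $O(K)$ recruitments and $O(K/\eta)$ independent outbreaks, both in expectation.
\end{theorem}

Once~\eqref{eq:goal} holds it continues to hold, because adding sensors cannot increase $M_{2t}$. The second rule does not need a deadline.
\begin{quote}
\textbf{Record rule.} In each round, keep $S$ fixed for $\lceil1/\eta\rceil$ outbreaks. Then recruit the index cases of the first outbreak of the round, and of every outbreak whose delay strictly exceeded all earlier delays in the round.
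\end{quote}

\begin{theorem}
\label{thm:record}
Make the assumptions of Theorem~\ref{thm:late}, and let $0<\beta\le1/2$. After $O(K\log\frac{L}{\epsilon\beta})$ rounds of the record rule, with probability at least $1-\beta$, inequality~\eqref{eq:goal} holds for all $t\ge0$ simultaneously. Each round makes at most $L+2$ recruitments in expectation.
\end{theorem}

Integrating~\eqref{eq:goal} over $0\le t\le H/2$ shows that such a set also has a small mean delay. For every horizon $H$,
\[
\EE\min\{\Delta(S),H\}\le(1+\epsilon)\Bigl(2\min_{|O|\le k}\EE\min\{\Delta(O),H\}+\eta H\Bigr).
\]

The proofs depend on the following fact. In a long enough list of index cases, most are covered by the others, at deadline $2t$, almost as reliably as by the optimal sensors at deadline $t$. To prove it we take one delay vector for each index case, in which that case is far from the others. We then exchange delays between the vectors until the outbreaks occupy disjoint regions, of which at most $k$ can contain an optimal sensor. We first show that such exchanges yield inequalities between probabilities.

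\subsection{Shuffling Independent Copies}

\begin{lemma}
\label{lem:one}
Let $p$ be a positive probability distribution on a finite set $\Omega$, and let $f_i,g_i:\Omega\to[0,\infty)$ for $1\le i\le m$. Suppose that for every $(x_1,\dots,x_m)\in\Omega^m$ there is a permutation $\pi$ with
\[
\prod_i f_i(x_i)\le\prod_i g_i(x_{\pi(i)}).
\]
Then $\prod_i\EE_p f_i\le\prod_i\EE_p g_i$.
\end{lemma}

\begin{proof}
We may assume that no $f_i$ vanishes identically. The hypothesis then implies the same for the $g_i$. Let $\xi_x$, $x\in\Omega$, be independent exponential variables with rates $p(x)$. For a nonzero function $f\ge0$, put $f^*=\max_x f(x)/\xi_x$. Then $1/f^*$ is exponential with rate $\EE_pf$. Hence $\EE\ln f^*=\ln\EE_pf+c$, where $c$ is a finite constant that does not depend on $f$.

Let $x_i$ attain the maximum in $f_i^*$, and take $\pi$ from the hypothesis. Then
\[
\prod_i f_i^*=\frac{\prod_i f_i(x_i)}{\prod_i\xi_{x_i}}
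\le\frac{\prod_i g_i(x_{\pi(i)})}{\prod_i\xi_{x_{\pi(i)}}}\le\prod_i g_i^*.
\]
Take logarithms and then expectations.
\end{proof}

Now let $\Omega=\prod_{e\in I}\Omega_e$ be a finite product of finite sets, with a positive product measure. A \emph{shuffle} is a deterministic procedure that turns inputs $x^1,\dots,x^m\in\Omega$ into outputs $y^1,\dots,y^m\in\Omega$. It repeats the following steps until all coordinates have been read:
\begin{enumerate}
\item choose an unread coordinate $e$;
\item read $x^1_e,\dots,x^m_e$;
\item set $(y^1_e,\dots,y^m_e)$ to be a permutation of these values.
\end{enumerate}
Each choice may depend on everything read so far, and on nothing else. The resulting map need not be injective or preserve the measure.

\begin{lemma}
\label{lem:shuffle}
Let $f_i,g_i:\Omega\to[0,\infty)$. If some shuffle satisfies $\prod_if_i(x^i)\le\prod_ig_i(y^i)$ for all inputs, then $\prod_i\EE f_i\le\prod_i\EE g_i$.
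\end{lemma}

\begin{proof}
We use induction on $|I|$, the case $I=\emptyset$ being trivial. The first coordinate $e$ to be read does not depend on the input. Let $\bar f_i(x)$ and $\bar g_i(x)$ be the expectations of $f_i$ and $g_i$ with coordinate $e$ fixed to $x$.

Fix the values $x_1,\dots,x_m$ read at $e$. They determine the values $x_{\pi(1)},\dots,x_{\pi(m)}$ written at $e$. The rest of the procedure is a shuffle on $I\setminus\{e\}$. It satisfies the hypothesis for the functions $f_i(x_i,\cdot)$ and $g_i(x_{\pi(i)},\cdot)$. By induction,
\[
\prod_i\bar f_i(x_i)\le\prod_i\bar g_i(x_{\pi(i)}).
\]
Now apply Lemma~\ref{lem:one} to the $\bar f_i$ and $\bar g_i$.
\end{proof}

\subsection{An Isolation Inequality}

Fix $t\ge0$ and nonempty sets $A_1,\dots,A_m\subseteq V$, which may overlap or repeat. For a delay vector $x$, let
\[
B_i(x)=\{v\in V:d_x(A_i,v)\le t\}.
\]
We say that $x$ \emph{isolates} $i$ if $d_x(A_i,A_j)>2t$ for all $j\ne i$.

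\begin{lemma}
\label{lem:uncross}
Suppose that each delay takes finitely many values. There is a shuffle of delay vectors such that, whenever $x^i$ isolates $i$ for every $i$,
\begin{equation}
B_i(y^i)\subseteq B_i(x^i)\setminus\bigcup_{j\ne i}B_j(x^j)\qquad\text{for every }i.
\label{eq:uncross}
\end{equation}
\end{lemma}

\begin{proof}
Let $z$ be the coordinatewise maximum of the inputs. Consider the walks that start at a vertex of $A_i$ and end at an item $e$. Let $a_i(e)$ be the least $z$-delay of such a walk, not counting its last item. At any stage of the procedure, let $\hat a_i(e)$ be the same minimum over those walks in which all items before the last have been read. Empty minima are $\infty$. The value $\hat a_i(e)$ depends only on what has been read.

The shuffle chooses an unread item $e$ and an index $i$ that minimize $\hat a_i(e)$, breaking ties in a fixed order. We call $i$ the \emph{owner} of $e$. The shuffle then reads $e$.
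\begin{itemize}
\item If $\hat a_i(e)+x^i_e\le t$, it exchanges $x^i_e$ with a largest of the $m$ values, so that $y^i_e=z_e$. We then call $e$ \emph{active}.
\item Otherwise it leaves all $m$ values in place.
\end{itemize}

As in Dijkstra's algorithm, at the moment when $e$ is chosen its owner satisfies
\begin{equation}
\hat a_i(e)=a_i(e)=\min_j a_j(e).
\label{eq:owner}
\end{equation}
Indeed, take any $j$ with $a_j(e)<\infty$, and let $e'$ be the first unread item on a walk attaining $a_j(e)$. Then $\hat a_i(e)\le\hat a_j(e')\le a_j(e)$. Since also $a_i(e)\le\hat a_i(e)$, we obtain~\eqref{eq:owner}.

Assume from now on that $x^i$ isolates $i$ for every $i$. For any item $e$ and any two distinct indices $j$ and $l$,
\begin{equation}
a_l(e)\le t\quad\Longrightarrow\quad a_j(e)+x^j_e>t.
\label{eq:block}
\end{equation}
Otherwise, since $x^j\le z$, some walk from $A_j$ through $e$ to $A_l$ would have $x^j$-delay at most $a_j(e)+x^j_e+a_l(e)\le2t$.

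Next we claim that for every index $j$ and item $e$,
\begin{equation}
a_j(e)+y^j_e\le t\quad\Longrightarrow\quad y^j_e=z_e.
\label{eq:max}
\end{equation}
Suppose that the left side holds, and let $i$ be the owner of $e$. By~\eqref{eq:owner}, $a_i(e)\le a_j(e)\le t$. If $e$ is active, then $a_i(e)+x^i_e\le t$. So~\eqref{eq:block} forces $j=i$, and $y^j_e=z_e$. If $e$ is not active, then $y^j_e=x^j_e$, so $a_j(e)+x^j_e\le t$. This is impossible for $j=i$, because $e$ would be active. It is impossible for $j\ne i$ by~\eqref{eq:block}. The claim follows.

Now take a path from $A_j$ whose $y^j$-delay is at most $t$. We show by induction along the path that $y^j$ and $z$ agree on its items. If they agree before an item $e$, then $a_j(e)$ is at most the $y^j$-delay of the path before $e$. Thus $a_j(e)+y^j_e\le t$, and~\eqref{eq:max} gives $y^j_e=z_e$. Consequently
\[
B_j(y^j)\subseteq B_j(z)\subseteq B_j(x^l)\qquad\text{for every }l.
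\]
Taking $l=j$ gives one part of~\eqref{eq:uncross}. For $l\ne j$, the sets $B_j(x^l)$ and $B_l(x^l)$ are disjoint because $x^l$ isolates $l$. This gives the other part.
\end{proof}

Let $O$ be any set of at most $k$ vertices, and put
\[
\theta_i=\PP(X\text{ isolates }i),\qquad \delta_i=\PP(d(A_i,O)>t).
\]
Thus $\theta_i$ is the probability that the other sets fail to detect an outbreak from $A_i$ by time $2t$. Likewise $\delta_i$ is the probability that $O$ fails to detect it by time $t$.

\begin{theorem}[Isolation inequality]
\label{thm:iso}
On every finite undirected graph with independent delays in $[0,\infty]$, the following hold for every $\lambda\in(0,1)$.
\begin{enumerate}
\item[(a)] $\displaystyle\prod_{i=1}^m\theta_i\le\lambda^{-k}\prod_{i=1}^m(\delta_i+\lambda)$.
\item[(b)] There is a set $J$ containing all but at most $2k$ of the indices such that
\[
\prod_{i\in J}\theta_i\le\Bigl(\frac k\lambda\Bigr)^{2k}\prod_{i\in J}\frac{\delta_i}{1-\lambda}.
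\]
\end{enumerate}
\end{theorem}

\begin{proof}
Replace each $X_e$ by $\min\{n,2^{-n}\lfloor2^nX_e\rfloor\}$. As $n\to\infty$, all distances increase to their true values, so $\theta_i$ and $\delta_i$ converge to theirs. There are only finitely many choices of $J$. We may therefore assume that each delay takes finitely many values.

(a) Let $f_i(x)=\lambda^{k/m}\mathbf1\{x\text{ isolates }i\}$ and $g_i(y)=\lambda+\mathbf1\{B_i(y)\cap O=\emptyset\}$. Use the shuffle of Lemma~\ref{lem:uncross}. If $\prod_if_i(x^i)\ne0$, then the sets $B_i(y^i)$ are pairwise disjoint by~\eqref{eq:uncross}. At most $k$ of them meet $O$, so $\prod_ig_i(y^i)\ge\lambda^k=\prod_if_i(x^i)$. Lemma~\ref{lem:shuffle} gives (a).

(b) We maintain a set $W\subseteq O$ and a set $J$ of indices, initially $W=O$ and $J=\{1,\dots,m\}$. For the current $W$, let $E_i$ be the event that $X$ isolates $i$ and $B_i(X)\cap O\subseteq W$. Say that $o\in W$ is \emph{linked} to $i\in J$ if
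\[
\PP\bigl(E_i\cap\{o\in B_i(X)\}\bigr)\ge\frac\lambda k\,\theta_i.
\]
Suppose that some $W'\subseteq W$ is linked to fewer than $2|W'|$ indices in total. Then delete $W'$ from $W$, delete those indices from $J$, and recompute the events and links. Repeat this for as long as possible. For a surviving index $i$, each deletion lowers $\PP(E_i)$ by at most $|W'|\lambda\theta_i/k$.

At the end, at most $2k$ indices have been deleted, and $\PP(E_i)\ge(1-\lambda)\theta_i$ for all $i\in J$. If $J$ is empty, (b) is trivial. Otherwise, by Hall's theorem, we can assign to each $o\in W$ two indices linked to it, using no index twice. Let $F_i=E_i\cap\{o\in B_i(X)\}$ if $i$ is assigned to $o$, and let $F_i=E_i$ if $i$ is unassigned.

Apply Lemma~\ref{lem:uncross} to the family $(A_i)_{i\in J}$. Isolation in the full family implies isolation in this subfamily. Suppose that $x^i\in F_i$ for all $i\in J$. Then each point of $O$ lies either in none or in at least two of the sets $B_i(x^i)$. By~\eqref{eq:uncross}, no $B_i(y^i)$ meets $O$. Lemma~\ref{lem:shuffle}, applied to indicator functions, gives
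\[
\prod_{i\in J}\delta_i\ge\prod_{i\in J}\PP(F_i)\ge\Bigl(\frac\lambda k\Bigr)^{2k}\prod_{i\in J}(1-\lambda)\theta_i.\qedhere
\]
\end{proof}

We use the theorem in the following form. Here $s_+=\max\{s,0\}$, and a term with $\theta_i=0$ is read as $0$.

\begin{lemma}
\label{lem:count}
Let $b_i=(\delta_i+\eta)/(1-\rho)$. For every $r\ge0$,
\[
\sum_{i=1}^m\Bigl(1-\frac{e^rb_i}{\theta_i}\Bigr)_+\le2k+\frac{k\Lambda}{1+r}.
\]
\end{lemma}

\begin{proof}
Indices with $\theta_i\le b_i$ contribute nothing. Removing their sets from the family can only increase the other $\theta_i$. So we may assume that $s_i=\ln(\theta_i/b_i)>0$ for all $i$.

Apply Theorem~\ref{thm:iso}(a) with $\lambda=\eta$ if $\Lambda=L$, and Theorem~\ref{thm:iso}(b) with $\lambda=\rho$ otherwise. In both cases, after omitting at most $2k$ indices, we have $\sum_is_i\le k\Lambda$. The omitted indices contribute at most $2k$. For the others, use
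\[
(1-e^{r-s})_+\le\min\{1,(s-r)_+\}\le\frac{s}{1+r}\qquad(s\ge0).\qedhere
\]
\end{proof}

\subsection{Analysis of the Two Rules}

Fix $t$, and let $O$ attain $\OPT_k(t)$. For a fixed set $A$ of index cases, write
\[
q_S(A)=\PP(d(A,S)>2t),\qquad b(A)=\frac{\PP(d(A,O)>t)+\eta}{1-\rho}.
\]
Their averages under $\mu$ are $M_{2t}(S)$ and $b=(\OPT_k(t)+\eta)/(1-\rho)$, respectively. We measure progress by
\[
u(S)=\ln\frac{\max\{M_{2t}(S),b\}}{b}\in[0,L].
\]
This quantity cannot increase when sensors are added. The index cases of a late outbreak have the distribution
\[
\nu_S(A)=\frac{\mu(A)\,q_S(A)}{M_{2t}(S)}.
\]

\begin{lemma}
\label{lem:drift}
If $u=u(S)>0$ and $A\sim\nu_S$, then
\[
\EE\bigl[u(S)-u(S\cup A)\bigr]\ge h(u),\qquad\text{where }h(u)=\frac{u^2}{8k(2+u)(2+u+\Lambda)}.
\]
\end{lemma}

\begin{proof}
Put $M=M_{2t}(S)=be^u$, and set
\[
r=\frac u2,\qquad\gamma=1-e^{-r},\qquad D=2k+\frac{k\Lambda}{1+r},\qquad m=\Bigl\lfloor\frac{2D}\gamma\Bigr\rfloor\ge1.
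\]
Let $T$ be the union of $m$ independent samples from $\nu_S$. For every $A$ we have $q_{S\cup T}(A)\le\min\{q_S(A),q_T(A)\}$, and therefore
\[
q_{S\cup T}(A)\le e^rb(A)+q_S(A)\Bigl(1-\frac{e^rb(A)}{q_T(A)}\Bigr)_+.
\]
Averaging over $\mu$ gives
\begin{equation}
\max\{M_{2t}(S\cup T),b\}\le e^rb+M\,R(T)=M\bigl(1-\gamma+R(T)\bigr),
\label{eq:batch}
\end{equation}
where
\[
R(T)=\EE_{A\sim\nu_S}\Bigl(1-\frac{e^rb(A)}{q_T(A)}\Bigr)_+.
\]
Apply Lemma~\ref{lem:count} to $m+1$ independent samples from $\nu_S$. By symmetry, each term of the sum there has expectation $\EE R(T)$. Hence $\EE R(T)\le D/(m+1)\le\gamma/2$.

Define the relative gain of a vertex set $U$ by
\[
\Gamma(U)=1-\frac{\max\{M_{2t}(S\cup U),b\}}M
=\frac1M\min\bigl\{\PP(\Delta(U)\le2t<\Delta(S)),\;M-b\bigr\}.
\]
By~\eqref{eq:batch}, $\EE\Gamma(T)\ge\gamma/2$. The second expression and the union bound show that $\Gamma$ is subadditive. So a single sample $A\sim\nu_S$ satisfies
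\[
\EE\Gamma(A)\ge\frac\gamma{2m}\ge\frac{\gamma^2}{4D}\ge h(u).
\]
The last step uses $\gamma\ge u/(2+u)$ and $D=2k(2+u+\Lambda)/(2+u)$. Finally,
\[
u(S)-u(S\cup A)=-\ln(1-\Gamma(A))\ge\Gamma(A).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:late}]
Since $\rho=\epsilon/5$ and $\epsilon\le1$, we have
\begin{equation}
\frac{e^{2\rho}}{1-\rho}\le(1-\rho)^{-3}\le1+\epsilon.
\label{eq:rho}
\end{equation}
So $u(S)\le\rho$ implies~\eqref{eq:goal}. Define the potential
\[
\Phi(u)=\int_0^u\frac{ds}{h(\max\{s,\rho\})}.
\]
The function $h$ is increasing, so $\Phi(u)-\Phi(u')\ge(u-u')/h(u)$ whenever $u>\rho$ and $0\le u'\le u$. By Lemma~\ref{lem:drift}, while $u(S)>\rho$ each recruitment lowers $\Phi(u(S))$ by at least $1$ in conditional expectation. Since $\Phi\ge0$, the expected number of recruitments until $u(S)\le\rho$ is at most $\Phi(L)$.

We have $1/h(s)=8k\bigl(1+(4+\Lambda)/s+(4+2\Lambda)/s^2\bigr)$. Integrating,
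\[
\Phi(L)\le8k\Bigl(L+(4+\Lambda)\Bigl(1+\ln\frac L\rho\Bigr)+\frac{8+4\Lambda}\rho\Bigr).
\]
This is $O(K)$, because $\ln(L/\rho)\le L/\Lambda+\ln\Lambda+1/\rho$. While $u(S)>\rho$ we also have $M_{2t}(S)>\eta$. So each recruitment takes at most $1/\eta$ outbreaks in expectation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:record}]
Within a round the delays are independent and identically distributed. The $i$th is therefore a strict record with probability at most $1/i$. The expected number of recruitments in a round is at most $1+\ln\lceil1/\eta\rceil\le L+2$.

Fix $t$, and suppose that $u(S)>\rho$ at the start of a round. Then $M_{2t}(S)>\eta$, so the round contains a delay above $2t$ with probability at least $1-1/e>1/2$. Given that it does, the first such outbreak is a record, and its index cases have law $\nu_S$. The other recruitments can only lower $u$. Thus the round lowers $\Phi(u(S))$ by at least $1/2$ in conditional expectation.

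From any starting set, the expected number of rounds until $u(S)\le\rho$ is therefore at most $2\Phi(L)$. Apply Markov's inequality to successive blocks of $\lceil4\Phi(L)\rceil$ rounds. After $n$ blocks,
\begin{equation}
M_{2t}(S)\le\frac{e^\rho}{1-\rho}\,c(t),\qquad\text{where }c(t)=\OPT_k(t)+\eta,
\label{eq:onet}
\end{equation}
except with probability at most $2^{-n}$.

The function $c$ is nonincreasing and right-continuous, with values in $[\eta,\eta e^{L+1}]$. For integers $0\le j\le\lceil(L+1)/\rho\rceil$, let $t_j$ be the least $t\ge0$ with $c(t)\le\eta e^{j\rho}$, if there is one. These $O(L/\epsilon)$ times are deterministic. So $n=O(\log\frac L{\epsilon\beta})$ blocks give~\eqref{eq:onet} at all of them with probability at least $1-\beta$.

Given any $t$, take the least $j\ge0$ with $c(t)\le\eta e^{j\rho}$. Then $t_j\le t$ and $c(t_j)\le e^\rho c(t)$. Hence
\[
M_{2t}(S)\le M_{2t_j}(S)\le\frac{e^{2\rho}}{1-\rho}\,c(t),
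\]
and~\eqref{eq:rho} completes the proof.
\end{proof}

\paragraph{Large sensor groups.}
Theorem~\ref{thm:iso}(a) uses only that at most $k$ disjoint vertex sets can trigger the alarm of $O$. This remains true if $O$ is a nonempty group of any size whose alarm requires onsets in at least a fraction $1/k$ of its members. So Theorem~\ref{thm:late} also holds, with $\Lambda$ replaced by $L$, when $\OPT_k(t)$ is replaced by the least probability that such a group has not raised its alarm by time $t$.

\section{Limits of the Approach}
\label{sec:limits}

This section answers three questions:
\begin{enumerate}
\item Would more local information remove the factor of two? (Section~\ref{sec:two})
\item How many recruits does the rule need? (Section~\ref{sec:many})
\item Which assumptions on the epidemic are needed? (Section~\ref{sec:assume})
\end{enumerate}

\subsection{Would more local information remove the factor of two?}
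\label{sec:two}

Our rules use numbers of outbreaks and recruitments that do not depend on the network. Under this restriction the factor of two cannot be improved, even with much richer observations.

\begin{theorem}
\label{thm:two}
Let $N\ge1$ and $0<\gamma<1$. Consider a randomized, adaptive procedure that sees everyone's onset time in at most $N$ outbreaks, obtains the contact lists of at most $N$ people, and outputs a set $S$ of at most $N$ sensors. There is a network with unit edge delays, no latency and one uniformly random index case such that $\OPT_1(1)=0$ and, with probability at least $1-\gamma$, the output satisfies
\[
\PP(\Delta(S)\ge2)\ge1-\gamma.
\]
\end{theorem}

\begin{proof}
Put $p=\gamma/(4N)$ and $n_1=\lceil6Np^{-3N}/\gamma\rceil$. Take a clique of $n_1$ hubs and $n_2$ further vertices, called leaves. Join each leaf to each hub independently with probability $p$, and call the law of this graph $P_0$. For a hub $o$, let $P_o$ be the law obtained by also joining $o$ to every leaf. We choose $o$ uniformly and draw the network from $P_o$. Every vertex is within distance $1$ of $o$, so $\OPT_1(1)=0$.

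The network has diameter at most $2$. The onset times of an outbreak can therefore be computed from the contact list of its index case. Let the procedure also ask for the contact lists of its final sensors. It is then an algorithm that makes at most $3N$ contact-list queries, and we may run it under $P_0$ as well.

Fix the randomness of the algorithm, including the index cases that it sees. Before $o$ is first queried, the answers reveal the status of at most $3N$ pairs consisting of $o$ and a leaf. Hence
\[
P_o(o\text{ is queried})\le p^{-3N}P_0(o\text{ is queried}).
\]
The probabilities $P_0(o\text{ is queried})$ sum over $o$ to at most $3N$. So the special hub lies in $S$ with probability at most $3Np^{-3N}/n_1\le\gamma/2$.

Choose $n_2$ so large that $n_1+N\le\gamma n_2/2$ and that, with probability at least $1-\gamma/2$, every other hub has at most $2pn_2$ leaf neighbors. On this event, if $o\notin S$, at most $n_1+N+2pNn_2\le\gamma n_2$ vertices are within distance $1$ of $S$. The conclusion thus holds with probability at least $1-\gamma$ for the random network. It therefore holds for some fixed network.
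\end{proof}

The theorem says nothing about procedures whose observations grow with the population.

\subsection{How many recruits does the rule need?}
\label{sec:many}

For fixed $k$ and $\epsilon$ and small enough $\eta$, Theorem~\ref{thm:late} gives $O(k\log\frac1\eta)$ recruitments. This is the right order for the late-outbreak rule.

\begin{proposition}
For every even $k$ there are arbitrarily small $\eta$, and corresponding instances, on which the late-outbreak rule needs $\Omega(k\log\frac1\eta)$ recruitments in expectation to reach~\eqref{eq:goal}, even for $\epsilon=1$.
\end{proposition}

\begin{proof}
Take $k/2$ disjoint paths, each with vertices $1,\dots,n$, where $n\ge2$. There is no latency. Each edge has delay $\infty$ with probability $p=4^{-n}/(4n^2)$, and delay $1$ otherwise. The single index case lies on a uniformly random path, at position $i$ with probability proportional to $4^{-i}$.

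Let $t=n$ and $\eta=(np)^2=4^{-n}p/4$, so that $\log\frac1\eta=\Theta(n)$. Sensors at both ends of every path show that $\OPT_k(t)\le\eta$.

Let $j$ be the largest recruited position on a given path, with $j=0$ if there is none. Under $\nu_S$, position $j+a$ has at most $a4^{1-a}$ times the probability of position $j+1$. So a recruitment increases the sum of the values $j$ over all paths by at most $\sum_{a\ge1}a^24^{1-a}<3$ in expectation.

Consider the state after $\lfloor kn/24\rfloor$ recruitments. By Markov's inequality, with probability at least $1/2$ at least half of the paths have $j<n$. On such a path, an outbreak from position $n$ is missed with probability at least $p$. Position $n$ has probability at least $3\cdot4^{-n}$. Hence $M_{2t}(S)\ge\frac32\,4^{-n}p>4\eta$, and~\eqref{eq:goal} fails.
\end{proof}

\subsection{Which assumptions on the epidemic are needed?}
\label{sec:assume}

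\paragraph{Independence.}
Join $n$ leaves to two vertices $o$ and $o'$, with no latency, and let the index case be a uniformly random leaf. In each outbreak, independently choose a uniformly random special leaf. It has delay $1$ to $o$ and $\infty$ to $o'$. All other leaves have delay $1$ to $o'$ and $\infty$ to $o$.

Then $\OPT_2(1)=0$. Any set of at most $n/2$ leaves misses the outbreak with probability at least $1/(2n)$. For $\eta=1/(5n)$, reaching~\eqref{eq:goal} therefore takes $\Omega(1/\eta)$ index cases. So the logarithmic bound does not follow from the triangle inequality alone.

\paragraph{Symmetry.}
Suppose that the possible index cases each have a single directed edge to a common hub. The hub detects every outbreak, while an index case detects only its own. So the theorems fail on directed networks.

\paragraph{A fixed infectious period.}
Random infectious periods can imitate directed edges. Consider the Markovian SIR process with recovery rate $1$. Give two vertices $v$ and $w$ a set of $n$ common neighbors, with transmission rate $\alpha$ on the edges at $v$ and rate $1$ on the edges at $w$. As $n\to\infty$, an infection fails to pass from $v$ to $w$, and from $w$ to $v$, with respective probabilities
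\begin{align*}
f&=\int_0^\infty e^{-s}\Bigl(1-\tfrac12(1-e^{-\alpha s})\Bigr)^nds\sim\frac2{\alpha n},\\
g&=\int_0^\infty e^{-s}\Bigl(1-\tfrac\alpha{1+\alpha}(1-e^{-s})\Bigr)^nds\sim\frac{1+\alpha}{\alpha n}.
\end{align*}
Take $\alpha$ large and then $n$ large, and put $\lceil1/\sqrt{fg}\rceil$ copies in series. The chain transmits forward with probability close to $1$ and backward with probability close to $0$. Using such chains in the directed example shows that the theorems do not extend to exponential infectious periods on arbitrary weighted networks.

\section{Related Work}
\label{sec:related}

Christakis and Fowler~\cite{CF} introduced social network sensors. Shao et al.~\cite{Shao} formulated several objectives for them, including detection by a deadline with a prescribed probability. They also raised the problem of choosing sensors without the contact network, and suggested dynamic recruitment as future work. Holme~\cite{Holme} compares objectives based on the time and the frequency of detection. Leskovec et al.~\cite{Leskovec} treat outbreak detection as submodular maximization. Heavey et al.~\cite{Heavey} minimize the expected delay within a factor $O(\log n)$ while exceeding the budget by a factor $O(\log^2n)$. These two algorithms work from the network or from complete sampled cascades.

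Sampling the points that are currently served badly is a familiar idea. It underlies online facility location~\cite{Meyerson} and $k$-means++ with its bicriteria analysis~\cite{AV,ADK}, all in a fixed metric. Inequality~\eqref{eq:batch} is modeled on the adaptive sampling theorem for matrices of Deshpande et al.~\cite{DRVW}. The symmetry argument after it is a standard sampling lemma~\cite{GW}, and the potential $\Phi$ is the usual one from variable drift analysis~\cite{Johannsen}. In our setting the metric changes with every outbreak and the failures can be rare events. Theorem~\ref{thm:iso} is the additional ingredient that this requires.

The closest earlier inequality concerns ordinary bond percolation, where edge delays lie in $\{0,\infty\}$ and deadlines play no role. There, for single index cases, Lemma~2 of Kozma and Nitzan~\cite{KN} implies the sharper bound $\sum_i(1-\delta_i/\theta_i)_+\le k$. They derive their lemma from the conditional correlation inequalities of van den Berg, H\"aggstr\"om and Kahn~\cite{BHK}, which concern connectivity. To our knowledge, no counterpart was known for passage times with arbitrary laws. Inclusion~\eqref{eq:uncross} is an analogue of the uncrossing of isolating cuts, familiar from the multiterminal cut problem~\cite{DJPSY}.

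When the shuffle sorts the values in every coordinate, Lemma~\ref{lem:shuffle} is the product-measure form of the theorem of Ahlswede and Daykin~\cite{AD} for $m=2$. For general $m$ it is the corresponding form of the theorem of Rinott and Saks~\cite{RS} and of Aharoni and Keich~\cite{AK}. Gladkov~\cite{Gladkov} obtains percolation inequalities by exchanging edges between two configurations along a decision tree, with each exchange decided before the edge is read. Our argument needs to decide afterwards. The representation of a sum by a random maximum in Lemma~\ref{lem:one} is the classical Gumbel-max identity; see, for example,~\cite{HJ}.

\section{Conclusion}
\label{sec:conclusion}

We studied how to choose epidemic sensors on an unknown undirected network with independent delays. The index cases of late outbreaks compete with the best $k$ sensors in reliability, using a nearly logarithmic factor more recruits and twice the detection time. No procedure with boundedly many sensors, contact lists and records of onset times improves that factor on every network.

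Several questions remain. First, we do not know whether $O(k(\log\frac1\eta+\frac1\epsilon))$ recruitments always suffice. Second, an investigation may identify an early case without finding the true index case, and our proof does not cover that situation. Third, for a disease whose introductions often die out, one would prefer to count only major outbreaks as failures, which our objective does not do. Finally, it would be useful to find conditions on the network under which the guarantee survives random infectious periods.

\end{document}
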